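# Exact Robust Matrix Completion with Unknown Sampling Probabilities, up to Rank Nearly $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of an $n\times n$ matrix of rank $k$ and coherence $\mu$ from entries that are partly missing and partly wrong. The guarantee of Yu et al. (2017) assumes uniform sampling, joint incoherence and a rank–sparsity condition. We remove all three assumptions. Each entry may be revealed with its own unknown probability, at least $p$, and a revealed entry may take an arbitrary wrong value with probability up to $\tau<1/2$. With $\nu=\mu k$, a reweighted version of their convex program recovers the matrix exactly once

$$np\gtrsim(1-2\tau)^{-2}\,\nu\log n\,\big(\log n+\nu(\log\log n)^2\big).$$

The rank may grow almost as fast as $\sqrt n$. The method solves $O(k\log n)$ convex programs, and neither this number nor the sampling rate depends on the condition number. Without reweighting, the program can need about $n^{3/2}$ entries already at rank two.

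## 1 Introduction

This paper concerns the recovery theorem behind the task clustering method of Yu et al. (2017). Their method evaluates a sample of task pairs and discards those with uncertain scores. It then completes the partial similarity matrix $Y$, observed on a set $\Omega$, by solving

$$\min_X\ \|X\|_*+\lambda\|P_\Omega(X-Y)\|_1. \tag{1}$$

Their Theorem 3.1 asserts exact recovery from $C\max(\mu_0,\mu_1)^4\,n\log^2n$ correct entries. Here $\mu_0$ bounds the coherence, and $\mu_1\sqrt k/n$ bounds the entries of $UV^\top$ (joint incoherence). The entries must be sampled uniformly, and the errors must satisfy a rank–sparsity condition.

**Challenges of Unequal Sampling.** Even if pairs are drawn uniformly, the pairs that survive a reliability filter are not uniform. Their survival probabilities are unknown and depend on the matrix being estimated. With clean data this is harmless, since additional correct constraints can only help. With corrupted data, additional entries bring additional errors, which causes two difficulties:

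1. Dense rows force $\lambda$ to be small, while sparse rows force it to be large.
2. The weights that would repair this imbalance depend on the unknown singular subspaces.

**A Solution Based on Subspace Reweighting.** We alternate between solving a weighted version of (1) and choosing weights adapted to the current subspace estimates. The main new ingredient is a deterministic inequality (Proposition B.2), which shows that each round halves a suitable error from any starting point. Each round needs fresh entries, but a rounding step lets the same $O(\log n)$ batches be reused at every scale of the spectrum. Recovery is therefore exact, however small the last singular value is.

## 2 Related Work

**Robust Completion under Uniform Sampling.** Program (1) goes back to Chandrasekaran et al. (2011) and Candès et al. (2011). The benchmark for a constant fraction of errors is Li (2013), which needs $np\gtrsim\bar\mu k\log^2n$, where $\bar\mu$ includes joint incoherence. Chen et al. (2013) prove a related bound. Their model is worded with probabilities "at least" $p_0$, but their proof uses a common probability; Proposition 3.1 shows that the distinction matters. Cherapanamjeri et al. (2017) and Wang and Wei (2024) allow non-random error locations, with an error fraction that shrinks with the rank. All of these sampling analyses rely on uniformity.

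**Completion under Unknown Sampling.** For clean data, $np\gtrsim\nu\log n$ suffices (Hariri, 2026; Yan et al., 2026), and revealing more entries preserves this guarantee. The closest work to ours is by Cheng and Ge (2018), who introduced spectral reweighting for unknown probabilities, and by Kelner et al. (2024), who reweight adaptively to reach high accuracy. Neither treats a constant fraction of arbitrary values. Klopp et al. (2017) allow both outliers and non-uniform sampling, but obtain error bounds rather than exact recovery.

**Borrowed Techniques.** Our two conditions on the weights, a spectral bound and row-wise Gram bounds, follow Bhojanapalli and Jain (2014) and Li, Liang and Risteski (2016). Controlling row norms together with the operator norm follows Chen (2015). Rounding on a randomly shifted grid in order to reuse randomness is due to Saks and Zhou (1999).

## 3 Methodology

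Let $X^*=U^*\Sigma V^{*\top}\in\mathbb R^{n\times n}$ have rank $k\ge1$, with $n\ge16$. We write $A_i$ for the $i$-th row of $A$ as a column vector, $\circ$ for the entrywise product, and $J$ for the all-ones matrix. The norms $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the operator, nuclear and entrywise $\ell_1$ norms.

### 3.1 Observation Model

We make three assumptions.

- **A1.** All rows of $U^*$ and $V^*$ have squared norm at most $\nu/n$.
- **A2.** The observations at different positions are independent, and position $(i,j)$ is revealed with probability $p_{ij}\ge p$.
- **A3.** Given that $(i,j)$ is revealed, $Y_{ij}\ne X^*_{ij}$ with probability at most $\tau<1/2$.

The probabilities and the distributions of the wrong values may depend arbitrarily on $(i,j)$ and on $X^*$. The algorithm knows only the bounds $\nu$, $p$ and $\tau$.

In this model, neither tuning $\lambda$ nor weighting by the sampling pattern is enough.

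**Proposition 3.1.** *Fix $\tau\in(0,1/2)$ and let $p=o(n^{-1/2})$. There is a distribution over two-cluster instances satisfying A2 and A3, and A1 with $\nu=3$ with probability $1-o(1)$, such that:*

1. *With probability $1-o(1)$, no $\lambda$ makes $X^*$ a minimizer of (1).*
2. *For every rule that computes nonnegative weights $w$ on $\Omega$ from $\Omega$ alone, $X^*$ minimizes $\|X\|_*+\|w\circ(X-Y)\|_1$ with probability $o(1)$.*

Appendix A contains the proof.

### 3.2 Robust Completion by Subspace Reweighting

Let $\eta$ be a small absolute constant and $C_0$ a large one. Put

$$\beta=1-2\tau,\quad L=\lceil16\log_2n\rceil,\quad \alpha=\frac{\eta}{32L},\quad q=\alpha p,\quad \omega=\sqrt{\frac{2\nu}n},\quad \lambda=\frac{\omega^2}{\eta\beta}.$$

Independently give each position the color $t$ with probability $\alpha$, for $t=1,\dots,L$, and otherwise leave it uncolored. Let $\Omega_t$ be the set of revealed positions of color $t$.

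A *frame* is a matrix with $n$ rows, each of norm at most $\omega$, and orthonormal columns (possibly none). A weight matrix $W$ is *$\delta$-balanced* for frames $(U,V)$ if, for all $i$ and $j$,

$$0\le W_{ij}\le\frac2q,\qquad \|W-J\|\le C_0\sqrt{\frac nq},$$

$$\Big\|\sum_{j'}W_{ij'}V_{j'}V_{j'}^\top-I\Big\|\le\delta,\qquad \Big\|\sum_{i'}W_{i'j}U_{i'}U_{i'}^\top-I\Big\|\le\delta. \tag{2}$$

These conditions are convex in $W$. Round $t$ finds such weights on $\Omega_t$ and computes

$$\hat X\in\arg\min_X\ \|X\|_*+\lambda\|W\circ(X-Y)\|_1. \tag{3}$$

The singular vectors of $\hat X$ need not be incoherent, so the next frames come from a semidefinite program:

$$\begin{aligned}\max_{P,Q,Z}\ \ &\langle Z,\hat X\rangle\\ \text{s.t.}\ \ &\begin{pmatrix}P&Z\\Z^\top&Q\end{pmatrix}\succeq0,\qquad P,Q\preceq I,\\ &P_{ii},Q_{jj}\le\nu/n,\qquad \|P[I_j]\|,\ \|Q[J_i]\|\le\eta/16\quad\text{for all }i,j.\end{aligned} \tag{4}$$

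Here $I_j$ and $J_i$ index the positions of color at most $t$ in column $j$ and row $i$, and brackets denote principal submatrices. The last constraint prevents the new frames from concentrating on positions that have already been used.

For symmetric $P$, let $\mathrm{Eig}(P)$ be an orthonormal basis for the span of its eigenvectors with eigenvalue at least $1/2$. Let $\mathrm{Round}_\zeta$ replace each entry $x$ of a matrix by $n^{-4}\lfloor n^4x+\zeta\rfloor$.

> **Algorithm 1: Reweighted Robust Completion**
>
> 1. **Initialization.** Draw the colors and a uniform $\zeta\in[0,1)$. Set $h=0$ and $\hat X=0$.
> 2. **Restart.** Let $\Pi,\Pi'$ project onto the top $h$ left and right singular vectors of $\hat X$. Set $U=\mathrm{Eig}(\mathrm{Round}_\zeta\Pi)$ and $V=\mathrm{Eig}(\mathrm{Round}_\zeta\Pi')$.
> 3. **Reweighting.** For $t=1,\dots,L$: find $W$ supported on $\Omega_t$ and $\eta$-balanced for $(U,V)$; solve (3); solve (4); set $U=\mathrm{Eig}(P)$ and $V=\mathrm{Eig}(Q)$.
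> 4. **Rank update.** If $\operatorname{rank}\hat X\le h$, return $\hat X$. Otherwise replace $h$ by the least $h'>h$ with $\sigma_{h'}(\hat X)\ge(1+1/n)\sigma_{h'+1}(\hat X)$, where $\sigma_{n+1}=0$, and go to step 2.

Each program breaks ties by a fixed rule that depends only on its own inputs. The algorithm aborts if no weights exist. One execution of steps 2 and 3 is a *phase*.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Suppose that A1–A3 hold and*

$$np\ \ge\ \frac{C\,\nu\log n}{(1-2\tau)^2}\Big(\log n+\nu(\log\log n)^2\Big). \tag{5}$$

*Then, with probability at least $1-n^{-3}$, Algorithm 1 returns exactly $X^*$ after at most $k+1$ phases.*

Appendix B contains the proof. In particular, $np\ge2C\nu^2\log^2n/(1-2\tau)^2$ suffices. As in Yu et al., convex programs are taken to be solved exactly. All of ours have polynomial size, whatever the rank.

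### 3.3 Task Clustering

**Corollary 3.3.** *Let an even number $n$ of tasks be partitioned into clusters of size at least $n/\nu$, and let $X^*_{ij}$ indicate whether $i$ and $j$ share a cluster. Suppose that unordered pairs are observed according to A2 and A3. If (5) holds with a larger absolute constant, the partition is recovered with probability at least $1-9n^{-3}$.*

*Proof.* Split the tasks at random into two equal halves. By Hoeffding's inequality, each half contains at least a quarter of every cluster, except with probability $2ke^{-n/(8\nu)}\le n^{-3}$. The block between the halves has independent observations. Its singular vectors are normalized cluster indicators, so it satisfies A1 with parameters $n/2$ and $2\nu$. Theorem 3.2 recovers this block, which determines the partition. ∎

## 4 Comparisons

**Similarity Matrices.** Let $X^*$ be positive semidefinite, and let $\nu$ be the smallest value allowed in A1. The largest entry of $U^*V^{*\top}$ is then $\nu/n$. Hence $\mu_1^4\ge\nu^4/k^2\ge\nu^2$ in Yu et al., and $\bar\mu k\ge\nu^2$ in Li (2013). For fixed $\tau$, the requirements compare as follows.

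| | Sampling | Errors | Order of $np$ required |
|---|---|---|---|
| Yu et al. (2017) | uniform | rank–sparsity condition | at least $\nu^2\log^2n$ |
| Li (2013) | uniform | small constant rate | $\nu^2\log^2n$ |
| Theorem 3.2 | unknown $p_{ij}\ge p$ | any rate below $1/2$ | $\nu\log^2n+\nu^2\log n(\log\log n)^2$ |

For these matrices the more general model costs nothing in order, and the bound is strictly better when $\nu\to\infty$. With equal clusters and constant $p$, their number may be of order $\sqrt{n/\log n}/\log\log n$.

**The Exponent of $\nu$.** The following argument is adapted from Chen (2015). Take $p=1$, let $X^*$ indicate a $K\times K$ block, and change every other entry to one with probability $1/3$. Then $\nu=n/K$. A polynomial-time method needing only $np\ge\nu^{2-\delta}\operatorname{polylog}n$ would find planted bicliques polynomially smaller than $\sqrt n$. So the exponent two is optimal for efficient methods if that problem is hard, as conjectured.

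**Limits.** For bounded $\nu$, condition (5) exceeds the coupon-collector bound by a factor $\log n$. For uniformly sampled, jointly incoherent matrices of large rank, Li's bound is smaller. Our proof uses independence across positions, so it does not cover an adversary who first inspects the whole sample.

## 5 Conclusion

Exact robust completion remains possible when only a lower bound on the sampling probabilities is known, for any error rate below one half and for ranks nearly up to $\sqrt n$. The unweighted program does not achieve this, but repeated subspace reweighting does. We leave the remaining logarithmic factors and a finite-precision analysis for future work.

## Appendix A: Proof of Proposition 3.1

Put index $1$ in cluster $\mathcal A$, and assign each other index to $\mathcal A$ or $\mathcal B$ by a fair coin. Both clusters have size at least $n/3$ with probability $1-o(1)$. Set $p_{1j}=1$ for $j\in\mathcal B$, and set all other probabilities to $p$. Flip each revealed bit independently with probability $\tau$. We may ignore the event that $(1,1)$ is revealed.

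Suppose $X^*$ is optimal for weights $w$. Then some $G\in\partial\|X^*\|_*$ satisfies $|G_{ij}|\le w_{ij}$, with equality at flipped entries. Every such $G$ has $\|G\|\le1$ and $G\mathbf 1_{\mathcal A}=\mathbf 1_{\mathcal A}$. With $\bar w_j=\min(w_{1j},1)$, the first row gives

$$\sum_{j\in\mathcal A}\bar w_j\ge1,\qquad \sum_{j:\,(1,j)\text{ flipped}}\bar w_j^2\le1. \tag{6}$$

With probability $1-o(1)$, the first sum has $o(\sqrt n)$ revealed terms and the second has at least $\tau n/4$. No constant weight satisfies both inequalities, which proves the first claim.

For the second claim, condition on $\Omega$. Each revealed position $(1,j)$ has $j\in\mathcal A$ with probability $p/(1+p)$. Choose $M\to\infty$ with $p\sqrt{nM}\to0$. If $\sum_j\bar w_j^2<M$, Markov's inequality bounds the probability of the first inequality in (6) by $p\sqrt{nM}$. Otherwise, the second sum has mean at least $\tau M$ and variance at most its mean. By Chebyshev's inequality it is at most $1$ with probability $o(1)$. ∎

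## Appendix B: Proof of Theorem 3.2

Put $\ell=\log\log n$ and $\theta=\eta/\ell$. Constants in $O(\cdot)$ are absolute and do not depend on $\eta$ or $C$. We fix $C_0$, then take $\eta$ small, and then take $C$ large. Condition (5) gives

$$nq\ge C'\beta^{-2}\nu(\log n+\nu\ell^2) \tag{7}$$

with $C'$ as large as needed. In particular, $n$ is large, $\omega^2\log n/q$ is small, and every balanced $W$ satisfies

$$\omega^2\|W-J\|\le\eta\theta. \tag{8}$$

### B.1 Norms

Let $\mathcal Z$ consist of all products $uv^\top$ in which the matrices $u,v$ have operator norm at most $1$ and rows of norm at most $\omega$. Define $\|H\|_{\mathcal Z}=\sup_{Z\in\mathcal Z}\langle Z,H\rangle$. Since $\pm\omega^2e_ie_j^\top\in\mathcal Z$,

$$\|H\|\le n\max_{i,j}|H_{ij}|\le n^2\|H\|_{\mathcal Z}. \tag{9}$$

For frames $(U,V)$, put $H_\perp=(I-UU^\top)H(I-VV^\top)$ and

$$N(H)=\min\Big\{\omega\sum_i\|A_i\|+\omega\sum_j\|B_j\|+\|S\|_*\ :\ H=AV^\top+UB^\top+S\Big\}.$$

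The dual norm is

$$N^*(G)=\max\Big\{\|G\|,\ \omega^{-1}\max_i\|(GV)_i\|,\ \omega^{-1}\max_j\|(G^\top U)_j\|\Big\}.$$

Let $\gamma_2(M)$ be the least value of $\max_i\|f_i\|\max_j\|g_j\|$ over Hilbert space representations $M_{ij}=\langle f_i,g_j\rangle$. We use the standard facts that $\gamma_2$ is a norm and that

$$\|M\circ X\|\le\gamma_2(M)\|X\|,\qquad \|M\circ X\|_*\le\gamma_2(M)\|X\|_*.$$

For positive $a_i,b_j$, the functions $\sqrt{a_i}e^{-sa_i}$ and $\sqrt{b_j}e^{-sb_j}$ in $L^2(0,\infty)$ show that

$$\gamma_2\Big(\Big[\frac{\sqrt{a_ib_j}}{a_i+b_j}\Big]\Big)\le\frac12. \tag{10}$$

If all $\omega a_i$ and $\omega b_j$ lie in $[1/n,n]$, then also

$$\gamma_2\Big(\Big[\frac{a_i}{a_i+b_j}\Big]\Big)=O(\ell). \tag{11}$$

To see this, put $x_i=\log(\omega a_i)$ and $y_j=\log(\omega b_j)$, and use the classical integral

$$\frac{a_i}{a_i+b_j}-\frac12=\frac12\tanh\frac{x_i-y_j}2=\int_0^\infty\frac{\sin(s(x_i-y_j))}{\sinh\pi s}\,ds.$$

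By the subtraction formula, the sine matrix has $\gamma_2$ norm at most $2\min(1,s\log n)$. Integrating gives (11).

### B.2 The Deterministic Inequality

The first proposition trims a factor so that it interacts weakly with a prescribed profile of row errors.

**Proposition B.1.** *Let $u$ have rows of norm at most $\omega$, let $a_1,\dots,a_n>0$, and put $D_a=\operatorname{diag}(a)$. There is a matrix $\tilde u$ with rows of norm at most $\omega$ such that*

$$\|u-\tilde u\|\le\theta,\qquad \|D_a\tilde u\|_*\le\frac{\omega^2}{2\theta}\sum_ia_i.$$

*Proof.* Put $T=\theta^{-2}u^\top D_au$ and $\tilde u_i=T(T+a_iI)^{-1}u_i$, so that $\|\tilde u_i\|\le\omega$. The rows of $u$ lie in the range of $T$. Work in an eigenbasis of that range, with eigenvalues $t_s>0$. Then

$$(u-\tilde u)_{is}=\frac{a_iu_{is}}{a_i+t_s}=\frac{\sqrt{a_it_s}}{a_i+t_s}\,\big(D_a^{1/2}uT^{-1/2}\big)_{is}.$$

The last matrix has operator norm at most $\theta$, so (10) gives the first bound.

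Next, $D_a\tilde u=(u-\tilde u)T$. Since $a^2t/(a+t)^2\le a/4$,

$$\|(u-\tilde u)T^{1/2}\|_F^2\le\frac{\omega^2}4\sum_ia_i,\qquad \|T^{1/2}\|_F^2\le\frac{\omega^2}{\theta^2}\sum_ia_i.$$

The nuclear norm of a product is at most the product of the Frobenius norms, which gives the second bound. ∎

**Proposition B.2.** *Let $W$ be $2\eta$-balanced for frames $(U,V)$. For any $H$, put $m=\omega^2\|W\circ H\|_1$. Then*

$$N(H)\le42m+2\|H_\perp\|_*,\qquad \|H\|_{\mathcal Z}\le8m+O(\eta)\|H_\perp\|_*.$$

*Proof.* By homogeneity, assume $N(H)=1$. Take an optimal decomposition $H=AV^\top+UB^\top+S$ and a matrix $G$ with $N^*(G)=\langle G,H\rangle=1$. In the identity

$$G-G_\perp=(GV)V^\top+U(G^\top U)^\top-(UU^\top GV)V^\top,$$

each of the three products lies in $\mathcal Z$. Therefore

$$N(H)\le3\|H\|_{\mathcal Z}+\|H_\perp\|_*. \tag{12}$$

Define

$$a_i=\|A_i\|+\frac1{n\omega},\qquad b_j=\|B_j\|+\frac1{n\omega},\qquad \bar A=D_a^{-1}A,\qquad \bar B=D_b^{-1}B.$$

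Then $\omega(\sum a_i+\sum b_j)\le3$, and (11) applies. The rows of $\bar A$ and $\bar B$ have norm at most $1$. The equality $\langle G,H\rangle=N(H)$ forces $(GV)_i=\omega A_i/\|A_i\|$ whenever $A_i\ne0$. So $\omega\bar A$ is obtained by shrinking the rows of $GV$. The same holds for $\omega\bar B$ and $G^\top U$, and hence

$$\|\bar A\|,\ \|\bar B\|\le1/\omega. \tag{13}$$

Fix $Z=uv^\top\in\mathcal Z$. Apply Proposition B.1 to $(u,a)$ and to $(v,b)$. Put $\tilde Z=\tilde u\tilde v^\top$, $R=Z-\tilde Z$ and $\Delta=W-J$. Note that $\|\tilde u\|,\|\tilde v\|\le2$.

*The trimmed part.* Since $\gamma_2(\bar AV^\top)\le\omega$,

$$\|\tilde Z\circ(AV^\top)\|_*=\|(D_a\tilde u\tilde v^\top)\circ(\bar AV^\top)\|_*\le2\omega\|D_a\tilde u\|_*\le3\omega^2/\theta.$$

The same bound holds for $\tilde Z\circ(UB^\top)$. Also $\gamma_2(\tilde Z)\le\omega^2$, so $\|\tilde Z\circ S\|_*\le\omega^2$. By (8),

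$$\langle\tilde Z,H\rangle=\langle\tilde Z,W\circ H\rangle-\langle\Delta,\tilde Z\circ H\rangle\le m+7\eta. \tag{14}$$

*The remainder.* We have $\|R\|\le3\theta$, and all rows and columns of $R$ have norm at most $3\omega$. With $x=RV$ and $y=R^\top U$,

$$\langle R,H\rangle\le\langle x,A\rangle+\langle y,B\rangle+3\theta. \tag{15}$$

To bound $\langle x,A\rangle$, we test each row mainly on the columns whose errors are smaller than its own. Define

$$K=xV^\top,\qquad \Psi_{ij}=\frac{a_i}{a_i+b_j},\qquad M_{ij}=\frac{a_ib_j}{a_i+b_j},\qquad F=U\bar B^\top-\bar AV^\top.$$

These matrices have the following properties:

- $\gamma_2(K)\le3\omega^2$ and $\|K\|\le3\theta$, and the columns of $K$ have norm at most $3\theta\omega$.
- $\gamma_2(F)\le2\omega$, and by (13) the columns of $F$ have norm at most $2$.
- $0\le M_{ij}\le b_j$, and by (10), $\|M\|_*\le\frac12(\sum a_i\sum b_j)^{1/2}\le1/\omega$.

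Entry by entry,

$$\Psi\circ H=AV^\top+M\circ F+\Psi\circ S.$$

Take the inner product with $W\circ K$. The left side is at most $3m$. For the first term on the right, (2) and $\|x_i\|\le3\omega$ give

$$\langle W\circ K,AV^\top\rangle=\sum_ix_i^\top\Big(\sum_jW_{ij}V_jV_j^\top\Big)A_i\ge\langle x,A\rangle-6\eta.$$

For the second term, write $W=J+\Delta$ and apply Cauchy–Schwarz in each column of the $J$ part:

$$|\langle W\circ K,M\circ F\rangle|\le6\theta\omega\sum_jb_j+\|\Delta\|\,\gamma_2(K)\gamma_2(F)\|M\|_*=O(\eta).$$

For the third term, (8) and (11) give

$$|\langle W\circ K,\Psi\circ S\rangle|\le\big(\|K\|+\gamma_2(K)\|\Delta\|\big)\gamma_2(\Psi)\|S\|_*=O(\theta\ell)=O(\eta).$$

Thus $\langle x,A\rangle\le3m+O(\eta)$. The transposed argument gives the same bound for $\langle y,B\rangle$.

Together with (14) and (15), this proves $\|H\|_{\mathcal Z}\le7m+O(\eta)N(H)$. Substituting into (12) gives the first claim for small $\eta$. Substituting the first claim back gives the second. ∎

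### B.3 Progress in One Round

Put $g_Z(X)=\|X\|_*-\langle Z,X\rangle$. Call $(Z,U,V)$ *admissible* if $Z\in\mathcal Z$, both $U$ and $V$ are frames, and

$$\|X_\perp\|_*\le2g_Z(X)\quad\text{for every }X. \tag{16}$$

Let $U^{(h)},V^{(h)}$ hold the top $h$ singular vectors of $X^*$, and write $\sigma_i=\sigma_i(X^*)$. By duality of the nuclear and operator norms, $(U^{(h)}V^{(h)\top},U^{(h)},V^{(h)})$ is admissible. For this triple, $g_Z(X^*)=\sum_{i>h}\sigma_i$.

**Proposition B.3.** *Let $(P,Q,Z)$ solve (4). Then $(Z,\mathrm{Eig}(P),\mathrm{Eig}(Q))$ is admissible. If $(U^*U^{*\top},V^*V^{*\top},U^*V^{*\top})$ is feasible for (4), then $g_Z(X^*)\le2\|\hat X-X^*\|_{\mathcal Z}$.*

*Proof.* Factoring the block matrix gives $P=uu^\top$, $Q=vv^\top$ and $Z=uv^\top\in\mathcal Z$. For $U=\mathrm{Eig}(P)$ we have $UU^\top\preceq2P$ and $I-UU^\top\preceq2(I-P)$, and likewise for $V$. In particular, $U$ and $V$ are frames.

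Write $X=FG^\top$ with $\|F\|_F^2=\|G\|_F^2=\|X\|_*$. Since $\langle Z,X\rangle\le\frac12(\|u^\top F\|_F^2+\|v^\top G\|_F^2)$,

$$g_Z(X)\ge\tfrac14\big(\|(I-UU^\top)F\|_F^2+\|(I-VV^\top)G\|_F^2\big)\ge\tfrac12\|X_\perp\|_*.$$

Finally, put $Z^*=U^*V^{*\top}$. Optimality of $Z$ gives

$$g_Z(X^*)=\langle Z^*-Z,X^*\rangle\le\langle Z-Z^*,\hat X-X^*\rangle\le2\|\hat X-X^*\|_{\mathcal Z}.\qquad∎$$

At a revealed position, let $s_{ij}=1$ if the entry is correct and $s_{ij}=-1$ otherwise.

**Theorem B.4.** *Let $(Z,U,V)$ be admissible, and let $W$ be supported on revealed positions and $2\eta$-balanced for $(U,V)$. Suppose that*

$$\lambda\sum_{i,j}W_{ij}(\beta-s_{ij})|H_{ij}|\le\eta N(H)\quad\text{for every }H. \tag{17}$$

*Then every solution of (3) satisfies $\|\hat X-X^*\|_{\mathcal Z}\le g_Z(X^*)/4$.*

*Proof.* Put $H=\hat X-X^*$, $\varphi=g_Z(X^*)$, $e=\|H_\perp\|_*$ and $m=\omega^2\|W\circ H\|_1$. At every revealed position, $|\hat X_{ij}-Y_{ij}|-|X^*_{ij}-Y_{ij}|\ge s_{ij}|H_{ij}|$. Optimality, (17) and $\lambda\beta=\omega^2/\eta$ give

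$$0\ge g_Z(\hat X)-\varphi+\langle Z,H\rangle+m/\eta-\eta N(H).$$

By (16) and the triangle inequality, $g_Z(\hat X)\ge e/2-\varphi$. Proposition B.2 now gives

$$2\varphi\ge\frac e2+\frac m\eta-8m-O(\eta)e-\eta(42m+2e)\ge\frac e4+\frac m{2\eta}.$$

So $e\le8\varphi$ and $m\le4\eta\varphi$. Applying Proposition B.2 again gives $\|H\|_{\mathcal Z}=O(\eta)\varphi\le\varphi/4$. ∎

### B.4 Probabilistic Estimates

We use four standard results. Below, $\varepsilon$ denotes independent uniform signs and $d=\log n$.

- **(F1)** If $V$ is a frame and the $\delta_j$ are independent Bernoulli$(\pi)$ variables on any set of indices, then $\|\sum_j(\delta_j-\pi)V_jV_j^\top\|=O(\omega\sqrt{\pi\log n}+\omega^2\log n)$ with probability at least $1-n^{-8}$. This is the matrix Bernstein inequality (Tropp, 2012).
- **(F2)** Suppose an $n\times n$ matrix has independent centered entries bounded by $R$, whose variances sum to at most $v^2$ in each row and column. Its operator norm is $O(v+R\sqrt{\log n})$, both in $L^d$ and with probability at least $1-n^{-8}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).
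- **(F3)** For independent $\pm1$ variables $s_e$ and a bounded set of vectors $t$,
$$\Big\|\sup_t\Big|\sum_e(s_e-\mathbb Es_e)|t_e|\Big|\Big\|_{L^d}\le4\Big\|\sup_t\Big|\sum_e\varepsilon_et_e\Big|\Big\|_{L^d}.$$
This is symmetrization followed by contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).
- **(F4)** For Euclidean vectors $z_j$ with $\Gamma=\sum_jz_jz_j^\top$, the $L^d$ norm of $\|\sum_j\varepsilon_jz_j\|$ is $O(\sqrt{\operatorname{tr}\Gamma}+\sqrt{d\|\Gamma\|})$ (ibid., Theorem 4.7).

Let $\mathcal U_t$ be the set of positions of color less than $t$, and put $\rho=(t-1)\alpha\le\eta/32$. Let $\mathcal G_t$ be the event that $\|\mathbf 1_{\mathcal U_t}-\rho J\|=O(\sqrt n)$ and that, for all $i$ and $j$,

$$\Big\|\sum_{j':(i,j')\in\mathcal U_t}V^*_{j'}V^{*\top}_{j'}\Big\|\le\frac\eta{16},\qquad \Big\|\sum_{i':(i',j)\in\mathcal U_t}U^*_{i'}U^{*\top}_{i'}\Big\|\le\frac\eta{16}. \tag{18}$$

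By (F1) and (F2), $\mathcal G_t$ fails with probability $O(n^{-7})$. On $\mathcal G_t$, the true triple is feasible for (4) in round $t-1$.

The *history* before round $t$ consists of $\zeta$, the set $\mathcal U_t$, and the colors and observations on $\mathcal U_t$.

**Proposition B.5.** *Condition on a history in $\mathcal G_t$, and let $(U,V)$ be frames determined by it and by $X^*$.*

1. *If $(U,V)$ satisfies (18) with $\eta/8$ in place of $\eta/16$, then $\Omega_t$ supports an $\eta$-balanced matrix with probability $1-O(n^{-7})$.*
2. *Condition also on the set $\Omega_t$. Any fixed $2\eta$-balanced $W$ supported on $\Omega_t$ satisfies (17) with probability at least $1-n^{-7}$.*

*Proof.* For the first claim, positions outside $\mathcal U_t$ enter $\Omega_t$ independently, each with probability $\alpha p_{ij}/(1-\rho)\ge q$. Thin them, for the analysis only, so that each is kept with probability exactly $q$. Give the kept positions weight $1/(q(1-\rho))\le2/q$, and call the result $W^0$. Then

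$$\mathbb EW^0=J-\frac{\mathbf 1_{\mathcal U_t}-\rho J}{1-\rho}.$$

By $\mathcal G_t$ and (F2), $\|W^0-J\|=O(\sqrt{n/q})$. This fixes $C_0$. By the hypothesis on $(U,V)$, the expectation of each Gram matrix in (2) is within $\eta/4$ of $I$. By (F1) and (7), each is within $\eta/2$ of its expectation. A union bound over the rows and columns proves the claim.

For the second claim, the $s_{ij}$ on $\Omega_t$ are conditionally independent, with means at least $\beta$. By (F3), the variable

$$\Xi=\sup_{N(H)\le1}\Big|\sum_{i,j}W_{ij}(s_{ij}-\mathbb Es_{ij})|H_{ij}|\Big|$$

satisfies $\|\Xi\|_{L^d}\le4\|N^*(W\circ\varepsilon)\|_{L^d}$.

The rows and columns of $W$ have norm at most $\sqrt n+\|W-J\|$. So (F2) bounds $\|W\circ\varepsilon\|$ by $O(\sqrt{n/q})$ in $L^d$.

A frame has at most $n\omega^2=2\nu$ columns, and $\sum_jW_{ij}^2V_jV_j^\top\preceq(4/q)I$. So (F4) bounds each row of $(W\circ\varepsilon)V$ by $O(\sqrt{(\nu+\log n)/q})$ in $L^d$. The same holds for $(W\circ\varepsilon)^\top U$.

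Taking the maximum of these $2n+1$ quantities costs a factor $(2n+1)^{1/d}=O(1)$. By Markov's inequality, with probability at least $1-n^{-7}$,

$$\lambda\Xi=O\Big(\frac{\omega}{\eta\beta}\sqrt{\frac{\nu+\log n}q}\Big),$$

which is at most $\eta$ by (7). ∎

### B.5 Completing the Proof

Let $\mathcal H=\{0\}\cup\{h\le k:\sigma_h>\sigma_{h+1}\}$. For $h\in\mathcal H$, define the *ideal phase* $h$ by running steps 2 and 3 with the true projectors $U^{(h)}U^{(h)\top}$ and $V^{(h)}V^{(h)\top}$ in place of $\Pi$ and $\Pi'$. Its starting point depends only on $X^*$ and $\zeta$, so its frames in round $t$ are determined by the history. We first analyze the ideal phases, and then show that every actual phase is one of them.

*The first round.* Rounding moves a projector by at most $n^{-3}$ in operator norm. The projector produced by $\mathrm{Eig}$ is therefore within $2n^{-3}$ of the true one, so the starting matrices are frames. Since $\mathcal U_1$ is empty, Proposition B.5(1) provides the weights.

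The row condition in (2) can be written as

$$\|VV^\top\operatorname{diag}(W_i)VV^\top-VV^\top\|\le\eta,$$

and $W_{ij}\le2/q\le n$. Replacing $VV^\top$ by the true projector changes the left side by $O(n^{-2})$. The column condition behaves in the same way. Hence $W$ is $2\eta$-balanced for $(U^{(h)},V^{(h)})$.

Apply Proposition B.5(2) and Theorem B.4 with these true frames. Writing $\hat X_t$ for the estimate in round $t$, we obtain

$$\|\hat X_1-X^*\|_{\mathcal Z}\le\frac14\sum_{i>h}\sigma_i\le\frac n4\sigma_{h+1}.$$

*Later rounds.* For $t\ge2$, the frames come from (4). Since $UU^\top\preceq2P$ and $VV^\top\preceq2Q$, they meet the hypothesis of Proposition B.5(1). The chosen weights depend only on the history and the set $\Omega_t$, so Proposition B.5(2) also applies. Proposition B.3 and Theorem B.4 give

$$\|\hat X_t-X^*\|_{\mathcal Z}\le\tfrac12\|\hat X_{t-1}-X^*\|_{\mathcal Z}.$$

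Take a union bound over the at most $(n+1)L$ ideal rounds and use (9). Except with probability $O(n^{-6}\log n)$, every ideal phase $h$ ends with

$$\|\hat X-X^*\|\le n^32^{-L}\sigma_{h+1}\le n^{-13}\sigma_{h+1}. \tag{19}$$

*Passing between phases.* The first actual phase is ideal phase $0$. Suppose the current phase is ideal phase $h$. If $h=k$, then (19) gives $\hat X=X^*$, and step 4 returns it.

If $h<k$, Weyl's inequality gives $\operatorname{rank}\hat X>h$, so step 4 chooses some $h'>h$. Minimality of $h'$ gives $\sigma_{h'}(\hat X)\ge(1+1/n)^{-n}\sigma_{h+1}(\hat X)\ge\sigma_{h+1}/3$. Therefore

$$\sigma_{h'}(\hat X)-\sigma_{h'+1}(\hat X)\ge\frac{\sigma_{h'}(\hat X)}{n+1}\ge\frac{\sigma_{h+1}}{6n}.$$

By (19) and Weyl's inequality, $h'\in\mathcal H$. By Wedin's theorem, a perturbation of norm $\delta\le g/4$ moves the singular projectors above a gap $g$ by $O(\delta/g)$. So the top $h'$ projectors of $\hat X$ are within $O(n^{-12})$ of the true ones.

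The estimated and true projectors consequently have the same rounding, unless $n^4x+\zeta$ is within $O(n^{-8})$ of an integer for some entry $x$ of a true projector. There are at most $2n^3$ such entries over all $h'$, and they are deterministic. This exception therefore has probability $O(n^{-5})$. Outside it, the next actual phase is exactly ideal phase $h'$.

The index $h$ increases strictly and never exceeds $k$. Hence the algorithm returns $X^*$ within $k+1$ phases. The total failure probability is $O(n^{-5})$, which is at most $n^{-3}$ because (5) forces $n$ to be large. ∎
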